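\documentclass[pre,onecolumn,notitlepage,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{What survives coarse-graining: sharp laws for the Fisher metric of the critical planar Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Raju, Machta and Sethna argued that coarse-graining preserves Fisher information about relevant parameters and destroys it for the others. We prove sharp forms of this picture for the critical square-lattice Ising model, with an arbitrary local coupling switched on in an $L\times L$ region. If each $b\times b$ block is replaced by its majority spin, the information per site about the inverse temperature is $\frac8\pi\log(L/b)+O(1)$. If one spin per block is observed, it is $\frac8\pi\log(L/b^{8/7})+O(1)$, so decimation erases scales much larger than the block. Both formulas are uniform in $b$ whenever the logarithm is nonnegative, and the field is measured with no asymptotic loss when the logarithm diverges. Every spin-flip symmetric coupling without a thermal component contracts polynomially in $b$. Under decimation with $L\gg b^{8/7}$, the slowest rate is $b^{-16/7+o(1)}$ rather than the predicted $b^{-2}$. At fixed block size, both relevant directions survive every local rule that couples to the spin field. The main tool is an operator product expansion that is uniform over all even functions of a block of any size.
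\end{abstract}
\maketitle

An experiment on a critical system rarely resolves individual degrees of freedom, and it still determines the temperature and the field with great accuracy. The renormalization group (RG) explains why few parameters matter at large scales. It does not say how much of the statistical evidence about them is left once the microscopic data have been thrown away. That depends on the parameter, and it may also depend on how the data were discarded.

Here we compute what is left for the planar Ising model at its critical point. We allow every local coupling, and we let the block size grow with the system.

Evidence is measured by the Fisher metric. Let $\mu$ be the infinite-volume nearest-neighbor Ising measure on $\Z^2$ at $\beta_c=\frac12\log(1+\sqrt2)$, with expectation $\av\cdot$ or $\E$. A \emph{coupling} is a function $u$ of finitely many spins, with translates $u_x$. It is \emph{even} or \emph{odd} according to its sign under the global spin flip. For an $L\times L$ square $\Omega$, put $U=\sum_{x\in\Omega}u_x$ and consider the probability measures proportional to $e^{\theta U}\mu$. If we observe only a function $Y$ of the spins, the Fisher information per site at $\theta=0$ is
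\begin{equation}
g_Y(u)=L^{-2}\Var\E[U\mid Y].
\end{equation}
We write $g_\sigma$ when all spins are observed. \emph{Majority rule}, for odd $b$, records the sign of the magnetization of each $b\times b$ block of the plane. \emph{Decimation} records the spins on $b\Z^2$. Both commute with the spin flip, so even and odd couplings are orthogonal in $g_Y$.

Machta, Chachra, Transtrum and Sethna~\cite{MCTS} found numerically that decimating the critical Ising model hardly affects two eigenvalues of the metric, while the others shrink. Raju, Machta and Sethna~\cite{RMS} explained this by splitting the free energy into singular and analytic parts. They predicted that temperature and field can be measured as well from coarse data as from the full configuration, and that another direction with RG eigenvalue $\lambda$ contracts like $b^{-(d-2\lambda)}$. Related links between relevance and information appear in Refs.~\cite{BO,GBKR}. For the Ising model these arguments are heuristic.

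In this paper we prove the first prediction and correct the second. Let $\ep=\sigma_0\sigma_{e_1}-1/\sqrt2$. We will show that even and odd couplings have, respectively, a thermal and a magnetic charge,
\begin{equation}\label{charges}
c(u)=\lim_{z\to\infty}\pi^2|z|^2\av{u\,\ep_z},\qquad
m(u)=\lim_{z\to\infty}\frac{\av{u\,\sigma_z}}{\av{\sigma_0\sigma_z}} .
\end{equation}
The inverse temperature is the coupling $u_{\rm T}=\sigma_0\sigma_{e_1}+\sigma_0\sigma_{e_2}$, with $c(u_{\rm T})=2$. The field is $\sigma_0$, with $m(\sigma_0)=1$ and $\chi_L:=g_\sigma(\sigma_0)\asymp L^{7/4}$. Define the \emph{resolution length}
\begin{equation}
\ell=b\quad\text{for majority rule},\qquad \ell=b^{8/7}\quad\text{for decimation}.
\end{equation}
The case $b=1$ is the bare metric. Constants may depend on $u$, but not on $b$ or $L$ unless we say so.

\begin{theorem}\label{T1}
For both rules, every even coupling $u$, and all $L\ge\ell$,
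\begin{equation}\label{law}
g_Y(u)=\frac2\pi\,c(u)^2\log\frac L\ell+O(1).
\end{equation}
For every odd coupling, $g_Y(u)=(m(u)^2+o(1))\chi_L$ as $L/\ell\to\infty$.
\end{theorem}

With $b=L^a$, majority rule therefore keeps a fraction $1-a$ of the thermal information as $L\to\infty$, for $0\le a\le1$. Decimation keeps $1-8a/7$, for $0\le a\le7/8$. The exponent has a simple origin. The sum of the observed spins in a region of side $r$ has a variance of order $(r/b)^2$ from noise and $(r/b)^4r^{-1/4}$ from correlations, and these balance at $r=b^{8/7}$.

For the remaining even directions we single out $u_*=-\frac12\exp(-2\beta_c\sigma_0\sum_{y\sim0}\sigma_y)$. To first order, this coupling rescales the spin.

\begin{theorem}\label{T2}
Let $u$ be even with $c(u)=0$, and let $L\ge\ell$. Under majority rule $g_Y(u)=O(b^{-7/12})$. Under decimation $g_Y(u)=O_\delta(b^{-16/7+\delta})$ for every $\delta>0$.

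The exponent $16/7$ is sharp. Fix a finite-dimensional Euclidean space of even couplings that contains $u_{\rm T}$ and $u_*$. For decimation with $b\to\infty$ and $L\ge Cb^{8/7}$, where $C$ is a large constant, the largest eigenvalue of $g_Y$ is of order $\log(L/b^{8/7})$ and the second largest is $b^{-16/7+o(1)}$.
\end{theorem}

In particular the anisotropy $\sigma_0\sigma_{e_1}-\sigma_0\sigma_{e_2}$, which is marginal, contracts strictly faster than $b^{-2}$ under decimation. The formula of Ref.~\cite{RMS}, with $\lambda=0$, gives the second eigenvalue only after the spacing $b$ is replaced by $\ell$.

At fixed $b$, the survival of the relevant directions is universal. A \emph{local rule} has the form $Y=(F_x)_{x\in b\Z^2}$, where $F$ is any function of finitely many spins.

\begin{theorem}\label{T3}
Fix a local rule. Suppose that some local function $h$ of $Y$ is odd in the spins and has $m(h)\ne0$. This holds whenever $h$ is odd, increasing and not identically zero. Then, as $L\to\infty$, the loss $g_\sigma(u)-g_Y(u)$ is $O(1)$ for even $u$ and $o(\chi_L)$ for odd $u$, with constants that depend on the rule.
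\end{theorem}

The closest rigorous results are the following. Galicza and Pete~\cite{GP}, with an argument they credit to Garban, reconstructed the magnetization from a sublattice of spacing $o(L^{7/8})$. The magnetic half of Theorem~\ref{T1} for decimation is essentially theirs. Gheissari, Hongler and Park~\cite{GHP} showed that a fixed even spin pattern couples to the energy at first order, under plus boundary conditions. We need patterns of any size, arbitrary boundary spins and a quantitative error. Duminil-Copin and Manolescu~\cite{DM} estimated the corresponding random-cluster influences up to constants, and Garban and Kupiainen~\cite{GK} showed that a change of temperature can be detected from mesoscopic cluster crossings. That weak spin measurements are relevant is discussed by Nahum and Jacobsen~\cite{NJ}. The length $\ell$ is the one at which a random field of variance $b^{-2}$ becomes important, and our treatment of decimation borrows the chaos expansion developed for that problem~\cite{CSZ,BS}.

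Our approach needs no renormalized Hamiltonian. We first show that, seen from afar, every function of a block is a multiple of the spin or of the energy. We then illustrate the method on a fixed rule, and finally determine the resolution length of each of the two growing rules.

We write $\Lambda_r(x)=x+[-r,r]^2$ and $\Lambda_r=\Lambda_r(0)$, and we round radii to integers. Norms are those of $L^p(\mu)$. The conditional expectation of $f$ given the spins outside the interior of $\Lambda_r$ is $f^r$, and its translate is $f^r_x$. We use the following known facts.
\begin{itemize}
\item[(F1)] The critical random-cluster (FK) measure $\phi$ with $q=2$ has these properties, uniformly in boundary conditions at a macroscopic distance~\cite{DHN}. An annulus of fixed aspect ratio contains an open circuit with probability bounded below, and likewise a dual circuit (RSW). Boundary conditions on $\partial\Lambda_{2r}$ change probabilities in $\Lambda_r$ by bounded factors (mixing). Finally $\phi(\Lambda_r\lr\partial\Lambda_R)\asymp(r/R)^{1/8}$, and $\phi(0\lr\partial\Lambda_R)\asymp R^{-1/8}$.
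\item[(F2)] As $z\to\infty$, $\av{\sigma_0\sigma_z}\sim{\rm const}\,|z|^{-1/4}$~\cite{CHI} and $\av{\ep\,\ep_z}\sim(\pi|z|)^{-2}$~\cite{Hecht}. With plus boundary conditions, $\av{\ep}^+_{\Lambda_R}\lesssim1/R$~\cite{HS}.
\item[(F3)] The FKG, Griffiths and Ginibre inequalities hold~\cite{Ginibre}. Under $\mu$, a sum of spins $M$ satisfies $\av{M^4}\le3\av{M^2}^2$~\cite{Newman}.
\end{itemize}
Mixing has a standard counterpart for spins, whose proof we include.

\begin{lemma}\label{mix}
If $f\ge0$ is supported in $\Lambda_r$, then $f^{2r}\asymp\av f$ pointwise. Hence $\|f^{2r}\|_\infty\lesssim\|f\|_1$ for $f$ of any sign.
\end{lemma}

\begin{proof}
By the Markov property, it suffices to show that the partition function of the annulus between $\partial\Lambda_r$ and $\partial\Lambda_{2r}$, with boundary spins $\zeta$ and $\zeta'$, is comparable to a function of $\zeta$ times a function of $\zeta'$. We may assume that $r$ is large. Let $\phi_1$ be the FK measure on the annulus with all boundary sites wired together. The partition function is proportional to $\phi_1(\mathcal C)$, where $\mathcal C$ says that no open path joins boundary sites of opposite sign.

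Cut the annulus into three layers, numbered from the inside. Let $\mathcal C_i$ say that no such path lies within layer $i$, and let $\mathcal D_i$ say that layer $i$ contains a dual circuit. These events are decreasing, and $\mathcal C_1\cap\mathcal C_3\cap\mathcal D_1\cap\mathcal D_3\subset\mathcal C\subset\mathcal C_1\cap\mathcal C_3$. So $\phi_1(\mathcal C)\gtrsim\phi_1(\mathcal C_1)\phi_1(\mathcal C_3)$ by FKG and RSW. Conversely, let $\phi_2$ be the measure on the two inner layers, wired inside and free outside. Comparing boundary conditions, and conditioning on the outermost dual circuit of layer 2, gives
$\phi_1(\mathcal C_1\mid\mathcal C_3)\le\phi_2(\mathcal C_1)\le\phi_1(\mathcal C_1\mid\mathcal D_2)\lesssim\phi_1(\mathcal C_1)$.
\end{proof}

Odd functions are handled by Kesten's argument for the incipient infinite cluster~\cite{Kesten}; see also Ref.~\cite{CGN1}.

\begin{proposition}\label{odd}
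Let $f$ be odd and supported in $\Lambda_r$. Then $m(f)$ exists, is translation invariant, and satisfies $|m(f)|\lesssim r^{1/8}\|f\|_1$. For $R\ge2r$,
\begin{equation}\label{oddeq}
\|f^R\|_\infty\lesssim(r/R)^{1/8}\|f\|_1,\qquad
\|(f-m(f)\sigma_0)^R\|_\infty\le o(1)\,(r/R)^{1/8}\|f\|_1,
\end{equation}
where $o(1)\to0$ as $R/r\to\infty$, uniformly in $f$ and $r$. If $f\not\equiv0$ is also increasing, then $m(f)\gtrsim r^{1/8}\av f^+_{\Lambda_{2r}}>0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{mix}, for Eq.~\eqref{oddeq} we may assume $|f|\le1$ and estimate $L^1$ norms. In the Edwards--Sokal coupling, flipping the clusters that meet $\Lambda_r$ shows that only the event $\Lambda_r\lr\partial\Lambda_R$ contributes to $f^R$. This gives the first bound.

For a circuit $\gamma$ around $\Lambda_{2r}$, let $\phi_\gamma$ and $\av\cdot^+_\gamma$ be the wired and plus measures inside it. By FKG and (F1),
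\begin{equation}\label{arm}
\av{\sigma_0}^+_\gamma=\phi_\gamma(0\lr\gamma)\asymp r^{-1/8}\phi_\gamma(\Lambda_r\lr\gamma).
\end{equation}
So $t(\gamma)=\av f^+_\gamma/\av{\sigma_0}^+_\gamma$ is $O(r^{1/8})$. Let $\osc(\rho)$ be the oscillation of $t$ over circuits around $\Lambda_\rho$. Take $\rho\ge2r$, $k=n\rho$, and $\gamma$ around $\Lambda_{20k}$. Let $\Gamma$ be the outermost open circuit in $\Lambda_k\setminus\Lambda_\rho$. The absence of a circuit is a decreasing event of probability $O(n^{-\delta_0})$, for some $\delta_0>0$. Conditioning on $\Gamma$, and using FKG and Eq.~\eqref{arm} when there is none, we get
\[
t(\gamma)=\sum_{\gamma'}\nu_\gamma(\Gamma=\gamma')\,t(\gamma')+O(n^{-\delta_0}r^{1/8}),\qquad\nu_\gamma=\phi_\gamma(\,\cdot\mid0\lr\gamma).
\]
The weights sum to $1-O(n^{-\delta_0})$. For each configuration $\omega$ of the bonds in $\Lambda_k$,
\[
\phi_\gamma(\omega,\,0\lr\gamma)\asymp\phi(\omega,\,0\lr\partial\Lambda_{4k})\,\phi_\gamma(\Lambda_{8k}\lr\gamma).
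\]
Here the upper bound is mixing. The lower bound follows from FKG and (F1), by gluing the two connections with a circuit in $\Lambda_{4k}\setminus\Lambda_{2k}$. Thus the measures $\nu_\gamma$ are mutually comparable on $\Lambda_k$, and
$\osc(20n\rho)\le(1-c_0)\osc(\rho)+Cn^{-\delta_0}r^{1/8}$, with $c_0>0$ independent of $n$. It follows that $t(\gamma)$ has a limit $m$, and $|t(\gamma)-m|=o(r^{1/8})$ as $\rho/r\to\infty$ for $\gamma$ around $\Lambda_\rho$.

Now test $f-m\sigma_0$ against a bounded function of the spins outside $\Lambda_R$. Condition on the outermost open circuit in $\Lambda_R\setminus\Lambda_{\sqrt{rR}}$. The circuits contribute $o(r^{1/8})\phi(0\lr\partial\Lambda_R)$, and their absence contributes $O((r/R)^{1/8+\delta_0/2})$. This is the second bound. Together with (F2), it identifies $m$ with the translation invariant limit in Eq.~\eqref{charges}.

Finally let $f$ be increasing. Its plus expectation given the FK configuration is nonnegative, and it is positive when all bonds are open. Keep only configurations with an open circuit in $\Lambda_{2r}\setminus\Lambda_r$ connected to $\gamma$. Monotonicity in the domain gives $\av f^+_\gamma\gtrsim\phi_\gamma(\Lambda_r\lr\gamma)\av f^+_{\Lambda_{2r}}$, and Eq.~\eqref{arm} completes the proof.
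\end{proof}

Even functions are harder, because their leading term comes from a cancellation. We use free fermions. Give the bond $e$ a weight $w_e=e^{-2\beta_e}$, equal to $w=\sqrt2-1$ at criticality, and let $n_e$ indicate that its two spins disagree. A \emph{corner} is a dual vertex together with one of the four adjacent sites. Take corners $\xi,\xi'$, with sites $y,y'$ and distinct dual vertices joined by a dual path. Their order--disorder variable is
$X_{\xi\xi'}=\sigma_y\sigma_{y'}\prod_e w_e^{1-2n_e}$, where $e$ runs over the bonds crossed by the path.

The following facts are classical~\cite{HG,KC}; see Secs.~1 and 3 of Ref.~\cite{CCK}. In a box with plus boundary conditions and arbitrary positive weights, the domain-wall partition function is a constant multiple of the Pfaffian of a real antisymmetric matrix $\A_0+\sum_ew_eJ_e$ indexed by corners. The matrix $\A_0$ acts in the same way at every dual vertex. The $J_e$ are translation covariant and couple the two ends of the edge dual to $e$. The inverse matrix $K$ satisfies
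\begin{equation}\label{wick}
\av{X_{12}}=\pm K_{12},\qquad
\av{X_{12}X_{34}}=\pm K_{12}K_{34}\pm K_{13}K_{24}\pm K_{14}K_{23}
\end{equation}
for disjoint paths, with signs that do not depend on the weights. At criticality the matrix is a convolution $\A$, whose $4\times4$ symbol has $\det\hat\A(k)\propto2-\cos k_1-\cos k_2$.

Applying the adjugate of $\A$, which has finite range, shows that solutions of $\A F=0$ are discrete harmonic. By duality $\av{|X_{\xi\xi'}|}$ is a spin correlation of the dual critical model, so it is at most $1$ and small at large distances. Hence $K$ converges in infinite volume to the unique decaying solution of $\A K=1$. This is a multiple of the adjugate applied to the potential kernel, which is $\frac2\pi\log|z|+{\rm const}+O(|z|^{-2})$. Since $\det\hat\A$ vanishes to exactly second order, the antisymmetric matrix $\hat\A(0)$ has a two-dimensional kernel $V$ and zero adjugate. The $4\times4$ block of $K$ at displacement $z$ is therefore
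\begin{equation}\label{Kas}
K(z)=B(z)+O(|z|^{-2}),\qquad B(z)=(z_1B_1+z_2B_2)/|z|^2 .
\end{equation}
From $\A K=K\A=1$ we get $\hat\A(0)B=B\hat\A(0)=0$, so we regard $B(z)$ as an operator on $V$.

Let $\mathsf j$ be the rotation of $V$ by a right angle. Any operator $B$ on $V$ has $\tr(\mathsf jB\mathsf jB^T)=-2\det B$. Given a finitely supported antisymmetric matrix $J$, sum its $4\times4$ blocks and compress the sum to $V$. We write the result as $\alpha(J)\mathsf j$. Differentiating the Pfaffian gives
\begin{equation}\label{nn}
\av{n_e}=\tfrac w2\tr(KJ_e),\qquad\Cov(n_e,n_{e'})=-\tfrac{w^2}2\tr(KJ_eKJ_{e'}).
\end{equation}
For horizontal bonds at displacement $z$, this covariance is $-w^2\alpha(J_e)^2\det B(z)+O(|z|^{-3})$. Comparison with (F2) shows that $\alpha(J_e)\ne0$ and $\det B(z)=-\kappa_0|z|^{-2}$ with $\kappa_0>0$.

A \emph{tilt} is a function $\psi\propto\prod_et_e^{n_e}$, with finitely many factors, $t_e>0$ and $\av\psi=1$. Conditioning on finitely many $n_e$ is a limit of tilts. A tilt adds to $\A$ a matrix $D$ supported at the tilted bonds. We have $\av{\prod t_e^{n_e}}^2=\det(1+KD)$, and the tilted inverse is
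\begin{equation}
K_\psi=K+S_\psi,\qquad S_\psi=-KGK,\qquad G=D(1+KD)^{-1}.
\end{equation}
These identities, and Eqs.~\eqref{wick} and \eqref{nn} for $K_\psi$ away from the tilted bonds, pass from boxes to the plane. Away from the tilted bonds $\A S_\psi=0$, so $S_\psi$ is harmonic in each argument. The key estimate says that no conditioning in a block can scatter the fermion by more than scaling allows.

\begin{lemma}\label{scat}
There is $C_0$ such that $|S_\psi(\xi,\xi')|\lesssim1/r$ for every tilt $\psi$ of bonds in $\Lambda_r$ and all corners $\xi,\xi'$ outside $\Lambda_{C_0r}$.
\end{lemma}

\begin{proof}
By harmonicity we may assume that the dual vertices differ. Consider the four narrowest strips containing $\Lambda_{2r}$ that are bounded by horizontal, vertical or diagonal lattice lines. For large $C_0$, each corner is within distance $r$ of at most one of them. So some strip $\Sigma$ is at distance at least $r$ from both corners.

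If $X$ is supported outside $\Sigma$, then $\av{\psi X}=\av{\psi^{2r}X}$, and Lemma~\ref{mix} gives
\begin{equation}\label{strip}
|\av{\psi X}|\lesssim\|\E[X\mid\sigma_\Sigma]\|_1 .
\end{equation}
If $X$ lies on one side, let $\bar X$ be its reflection in the nearer edge of $\Sigma$. The Markov property gives $\|\E[X\mid\sigma_\Sigma]\|_2^2=\av{X\bar X}$.

Suppose the corners are on the same side, and take $X=X_{\xi\xi'}$ there. By Eqs.~\eqref{wick} and \eqref{Kas}, $\av{X\bar X}\le\av X^2+O(r^{-2})$. Applying Eq.~\eqref{strip} to $X-\av X$ gives $|S_\psi(\xi,\xi')|=|\av{\psi X}-\av X|\lesssim1/r$.

Suppose they are on opposite sides. Add a corner $\xi_R$ on the side of $\xi$ and a corner $\xi'_R$ on the side of $\xi'$, at a large distance $R$ along the two normals. Since $B(z)\ne0$, we can choose them with $|K(\xi_R,\xi'_R)|\gtrsim1/R$. Put $X=X_{\xi\xi_R}$ and $X'=X_{\xi'\xi'_R}$, each with its path on its own side. For large $R$, both $\av{X\bar X}$ and $\av{X'\bar X'}$ are $O(1/(rR))$. The two sides are independent given $\sigma_\Sigma$, so Eq.~\eqref{strip} and Cauchy--Schwarz give $|\av{\psi XX'}|\lesssim1/(rR)$. On the other hand, as $R\to\infty$ with $\psi,\xi,\xi'$ fixed,
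\[
\av{\psi XX'}=\pm K_\psi(\xi,\xi')K(\xi_R,\xi'_R)+O(R^{-2}).
\]
Hence $|K_\psi(\xi,\xi')|\lesssim1/r$. The same bound holds for $K(\xi,\xi')$ by Eq.~\eqref{Kas}.
\end{proof}

\begin{proposition}\label{ope}
Let $f,f'$ be even and supported in $\Lambda_r$. Then $c(f)$ exists, $|c(f)|\lesssim r\|f\|_1$, and for $|z|\ge Cr$,
\begin{equation}
\Cov(f,f'_z)=\frac{c(f)\,c(f')}{\pi^2|z|^2}+O\Big(\frac{r^3}{|z|^3}\,\|f\|_1\|f'\|_1\Big).
\end{equation}
The constants are absolute.
\end{proposition}

\begin{proof}
Let $\psi,\psi'$ be tilts in $\Lambda_r$ and $\Lambda_r(z)$. Taking a Schur complement gives $\av{\psi\psi'}^2=\det(1-GKG'K)$.

Let $\Pi$ project onto the corners in $\Lambda_{2C_0r}$, and put $N=\A\Pi-\Pi\A$. This matrix is symmetric, has finite range and bounded entries, and is supported on a set $\Gamma$ of $O(r)$ corners near $\partial\Lambda_{2C_0r}$. Define $N',\Gamma'$ in the same way around $z$. The identity $KNK=\Pi K-K\Pi$ is a discrete Cauchy formula. Used twice, it shows that $K=-KNKN'K$ as a matrix from one block to the other. By cyclicity of the determinant,
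\[
\av{\psi\psi'}^2=\det(1+\mathcal RH\mathcal R'H^T),\qquad
\mathcal R=NS_\psi N,\quad\mathcal R'=N'S_{\psi'}N',\quad H=K|_{\Gamma\times\Gamma'} .
\]
By Lemma~\ref{scat}, the entries of $\mathcal R$ and $\mathcal R'$ are $O(1/r)$. So their Hilbert--Schmidt norms are $O(1)$, and $|\alpha(\mathcal R)|,|\alpha(\mathcal R')|\lesssim r$. The Hilbert--Schmidt norm of $H$ is $O(r/|z|)$, and replacing each of its blocks by $B(-z)$ costs $O(r^2/|z|^2)$ in that norm. Expanding the determinant to first order and taking the square root,
\[
\av{\psi\psi'}=1+\kappa_0\,\alpha(\mathcal R)\alpha(\mathcal R')\,|z|^{-2}+O(r^3/|z|^3).
\]
This bound is uniform, so it passes to the normalized indicators of the configurations $(n_e)$ of each block. An even $f$ is a linear combination of these indicators, with coefficients of total absolute value $\|f\|_1$. We obtain the claimed expansion with $c$ replaced by a linear functional of norm $O(r)$. Taking $f'=\ep$ and using (F2) identifies that functional with $\pm c$.
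\end{proof}

Rotation symmetry and Griffiths' inequality now show that a vertical bond also has charge $1$, so $c(u_{\rm T})=2$. We also need to know how a fixed coupling responds to the worst boundary condition around it.

\begin{proposition}\label{inner}
We have $\|\ep^R\|_\infty\lesssim1/R$. If $u$ is an even coupling with $\av u=0$, then $\|(u-c(u)\ep)^R\|_\infty\lesssim_{\delta}R^{-2+\delta}$ for every $\delta>0$.
\end{proposition}

\begin{proof}
By the Griffiths--Ginibre inequalities, $\ep^R\le\av\ep^+_{\Lambda_R}\lesssim1/R$. Since $\ep^R$ has mean zero, $\|\ep^R\|_1\lesssim1/R$, and Lemma~\ref{mix} gives the first claim.

The function $u^R$ depends only on the variables $n_e$ along $\partial\Lambda_R$. It is enough to bound $\av{\psi(u-c(u)\ep)}$ for tilts $\psi$ of those bonds. Put $S=S_\psi$, and let $\mathcal M(\rho)$ be the maximum of $|S|$ over pairs of corners in $\Lambda_\rho$. Lemma~\ref{mix} gives $\av{\psi|X|}\lesssim\av{|X|}\le1$ for paths in $\Lambda_{R/2}$, so $\mathcal M(R/3)\lesssim1$. We claim that for large $R$, uniformly in $\psi$,
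\begin{equation}\label{claim}
\mathcal M(R^{1-\delta})\le R^{-1+2\delta}.
\end{equation}

Suppose this fails along a sequence. Then $\mathcal M$ grows by a factor $O(R)$ over about $\delta\log_2R$ doublings. So there is $\rho\in[R^{1-\delta},R/6]$ with $\mathcal M(2\rho)\le C_\delta\mathcal M(\rho)$, and $\rho\mathcal M(\rho)\to\infty$. By harmonicity, a subsequence of $S(\rho x,\rho y)/\mathcal M(\rho)$ converges locally uniformly, together with its difference quotients, for $x,y\in(-2,2)^2$. The limit $T(x,y)$ is a $4\times4$ matrix, is not identically zero, and satisfies $T(x,y)=-T(y,x)^T$.

The equation $\A S=0$ gives $\hat\A(0)T=0$, so $T(x,y)$ is an operator on $V$. Projected onto $V$, the same equation involves only differences of $S$. In the limit it becomes $(D_1\partial_{x_1}+D_2\partial_{x_2})T=0$, where the real matrix $D_j$ is the compression of $i\partial_j\hat\A(0)$ to $V$. Expanding $\det\hat\A(k)$ shows that $\det(k_1D_1+k_2D_2)$ is a nonzero multiple of $|k|^2$. Hence $I=D_1^{-1}D_2$ satisfies $I^2=-1$. The maps $x\mapsto T(x,y)v$, for $v\in V$, are holomorphic for this complex structure on $V$.

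Take horizontal bonds $e,e'$ near $\rho x$ and $\rho y$, with $x\ne y$. Condition on the exterior of disjoint boxes around them. By the first claim, their covariance in the tilted measure is $O(\rho^{-2})=o(\mathcal M(\rho)^2)$. By Eq.~\eqref{nn}, this covariance divided by $\mathcal M(\rho)^2$ tends to $-w^2\alpha(J_e)^2\det T(x,y)$. So $\det T\equiv0$.

Two holomorphic functions whose values are linearly dependent over $\mathbb R$ at every point are themselves dependent over $\mathbb R$, since a real-valued meromorphic function is constant. So for each $y$ there is $v(y)\ne0$ with $T(\cdot,y)v(y)\equiv0$. By antisymmetry, every function $T(\cdot,y)v$ takes its value at $x$ in the line $v(x)^\perp$. Using the same fact again, these functions span a real space of dimension at most one. An antisymmetric kernel of rank at most one vanishes. This contradiction proves Eq.~\eqref{claim}.

Near the origin, the differences of $S$ are therefore $O(R^{-2+3\delta})$. By $\A S=0$ and antisymmetry, all blocks of $S$ there equal $s\,\mathsf j+O(R^{-2+3\delta})$, for one number $s=O(R^{-1+2\delta})$. By the Pfaffian formula, $\av{\psi u}$ is a fixed polynomial in the entries of $K_\psi$ near the origin. So $\av{\psi u}=\lambda(u)s+O(R^{-2+4\delta})$, with $\lambda(u)$ independent of $\psi$ and $R$. By Eq.~\eqref{nn}, $\lambda(\ep)\ne0$. Thus $u'=u-\ep\,\lambda(u)/\lambda(\ep)$ has $\|u'^R\|_\infty\lesssim R^{-2+4\delta}$. Proposition~\ref{ope} gives $|c(u')|=|c(u'^R)|\lesssim R^{-1+4\delta}$ for all large $R$. Hence $c(u')=0$, which means that $\lambda(u)/\lambda(\ep)=c(u)$.
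\end{proof}

We now return to the metric, and assume from here on that $\av u=0$. Tile the plane with square \emph{cells} $Q$ of side $s\le L$, and consider those that meet $\Omega$. Suppose that $f_Q$ is even, is supported within $O(s)$ of $Q$, and has $\|f_Q\|_2\le\kappa s$ and $c(f_Q)=q\,|Q\cap\Omega|$. Proposition~\ref{ope} gives $|q|\lesssim\kappa$. Apply it to distant pairs of cells, and use Cauchy--Schwarz for nearby pairs. The error terms are summable, and the main terms form a logarithmic sum, so
\begin{equation}\label{var}
\Var\sum_Qf_Q=L^2\Big[\frac2\pi\,q^2\log\frac Ls+O(\kappa^2)\Big].
\end{equation}
With $s=1$ this is the bare metric $g_\sigma(u)=\frac2\pi c(u)^2\log L+O(1)$.

To extract information from $Y$ we use a \emph{probe at scale $\ell$}, where $\ell\ge b$. This is a function $h$ of $Y$ that is odd in the spins and supported in $\Lambda_\ell$, with $\|h\|_4\lesssim1$ and $m(h)\gtrsim\ell^{1/8}$. The next lemma says that a rule which sees the field also sees the temperature.

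\begin{lemma}\label{probe}
For large $z$, $c(\sigma_0\sigma_z)\asymp|z|^{3/4}$. If $h$ is a probe at scale $\ell$, there is $z\in b\Z^2$ with $|z|\lesssim\ell$ such that $f=hh_z$ has $\|f\|_2\lesssim1$ and $c(f)\gtrsim\ell$.
\end{lemma}

\begin{proof}
Put $R=|z|/3$. In correlations with distant spins we may replace $\sigma_0\sigma_z$ by $\sigma_0^R\sigma_z^R=O(|z|^{-1/4})$. Proposition~\ref{ope} then gives $|c(\sigma_0\sigma_z)|\lesssim|z|^{3/4}$. For large $n$, it also gives
\[
\Cov(\sigma_0\sigma_z,\sigma_{nz}\sigma_{(n+1)z})=\frac{c(\sigma_0\sigma_z)^2}{\pi^2n^2|z|^2}+O(n^{-3}|z|^{-1/2}).
\]
For two independent copies $\sigma,\sigma'$, Ginibre's inequality says that $(\sigma_1+\sigma_1')(\sigma_2-\sigma_2')(\sigma_3+\sigma_3')(\sigma_4-\sigma_4')$ has nonnegative mean. So the left side is at least
\[
\av{\sigma_0\sigma_{(n+1)z}}\av{\sigma_0\sigma_{(n-1)z}}-\av{\sigma_0\sigma_{nz}}^2\gtrsim n^{-5/2}|z|^{-1/2}
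\]
when $|z|\ge z_0(n)$, by (F2). Fixing $n$ large gives $c(\sigma_0\sigma_z)^2\gtrsim|z|^{3/2}$. The charge is nonnegative by Griffiths' inequality.

Next take $|z|\asymp n\ell$. By Proposition~\ref{odd}, $\|h^Rh_z^R-m(h)^2\sigma_0^R\sigma_z^R\|_\infty=o(n^{-1/4})$ as $n\to\infty$. Hence $c(f)=m(h)^2c(\sigma_0\sigma_z)+o(n^{3/4})\ell$. The first term is $\gtrsim n^{3/4}\ell$, so a large fixed $n$ works.
\end{proof}

\begin{lemma}\label{reduce}
Suppose a local rule has a probe at scale $\ell$. Take cells whose side $s\asymp\ell$ is a multiple of $b$, with $s\le L$, and put $U_Q=\sum_{x\in Q\cap\Omega}u_x$.
\begin{itemize}
\item[(i)] If $u$ is odd, then $g_Y(u)=(m(u)^2+o(1))\chi_L$ as $L/\ell\to\infty$.
\item[(ii)] Let $u$ be even. Let $W_Q=\E[U_Q\mid\mathcal G_Q]$, where the $\sigma$-field $\mathcal G_Q$ determines $Y$ and all spins far from $Q$. If $W_Q$ is even and supported within $O(s)$ of $Q$, with $\|W_Q\|_2\le\kappa s$, then
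$g_Y(u)=\frac2\pi c(u)^2\log(L/s)+O(\kappa^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
For any $W$, and any function $F$ of $Y$,
\begin{equation}\label{sandwich}
\Var W-\Var(W-F)\le\Var\E[W\mid Y]\le\Var W .
\end{equation}

For (i), let $F_Q$ be a translate of $h$ by a vector of $b\Z^2$ near $Q$, multiplied by $m(u)|Q\cap\Omega|/m(h)$. Then $U_Q-F_Q$ has zero magnetic charge and $L^2$ norm $O(s^{15/8})$. By Proposition~\ref{odd}, two such terms at displacement $z$ have covariance $o(1)s^{4}|z|^{-1/4}$ as $|z|/s\to\infty$. So $\Var(U-\sum F_Q)=o(L^{15/4})$. In the same way $\Var(U-m(u)\sum_\Omega\sigma_x)=o(L^{15/4})$. Now use Eq.~\eqref{sandwich} with $W=U$.

For (ii), put $W=\sum W_Q$, so that $\E[W\mid Y]=\E[U\mid Y]$. Distant energies are $\mathcal G_Q$-measurable, so $c(W_Q)=c(u)|Q\cap\Omega|$. Let $F_Q$ be a translate of the function $f$ of Lemma~\ref{probe}, multiplied by $c(W_Q)/c(f)$. Then $\|F_Q\|_2\lesssim\kappa s$, and $W_Q-F_Q$ has zero charge. Equation~\eqref{var} evaluates $\Var W$ and gives $\Var(W-\sum F_Q)\lesssim\kappa^2L^2$. Equation~\eqref{sandwich} finishes the proof.
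\end{proof}

The simplest application is to a fixed rule.

\begin{proof}[Proof of Theorem~\ref{T3}]
One of $\pm h$ is a probe at a fixed scale. Apply Lemma~\ref{reduce} with $s=b$ and $W_Q=U_Q$, and compare with the case where all spins are observed. The statement about increasing $h$ is part of Proposition~\ref{odd}.
\end{proof}

For growing blocks we need a probe at the scale $\ell$. We must also show that $Y$ knows little about the energy below that scale. For the bare thermal sum $\|U_Q\|_2\asymp s\sqrt{\log s}$, and conditioning has to remove the logarithm. Bounded $b$ is covered by the argument just given, so we take $b$ large. Fix a power of two $r_0$ with $u$ supported in $\Lambda_{r_0}$.

We begin with decimation. Let $n\asymp(\ell/b)^2=\ell^{1/4}$ be the number of observed sites in $\Lambda_\ell$, and put
\begin{equation}\label{hdec}
h=n^{-1/2}\sum_{y\in b\Z^2\cap\Lambda_\ell}\sigma_y .
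\end{equation}
Then $m(h)=n^{1/2}\asymp\ell^{1/8}$ and $\av{h^2}\lesssim1+\ell^{7/4}/b^2=2$. By (F3), $h$ is a probe.

Use nested cells of sides $2^kb$, with grid lines shifted by $\lfloor b/2\rfloor$ from the observed sites. Let $Q^*$ be the concentric square three times as wide as $Q$. Let $\mathcal G_Q$ be generated by $Y$ and the spins outside the interior of $Q^*$. By the Markov property, $W_Q$ is even and supported in $Q^*$. Put $\tau(r)=\|u^r\|_\infty$ for $r\ge r_0$ and $\tau(r)=\|u\|_\infty$ otherwise, and define $\Theta(s)=\sum_{r=0}^s(r+1)\tau(r)$.

\begin{lemma}\label{dec}
There is an absolute constant $c_1>0$ such that $\|W_Q\|_2\lesssim\Theta(s)$ for all cells of side $s\le c_1\ell$.
\end{lemma}

\begin{proof}
Fix the spins $\zeta$ on $\partial Q^*$. Let $y$ be the observed spins inside, and write $y_A$ and $\sigma_A$ for products over a set $A\subset b\Z^2\cap Q^*$. Relative to the uniform measure, $y$ has density $Z$, and $W_Q=\mathcal N/Z$, where
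\[
Z=\sum_Ay_A\av{\sigma_A}^\zeta,\qquad\mathcal N=\sum_Ay_A\av{\sigma_AU_Q}^\zeta .
\]
Distances in this proof are in the maximum norm. For $a\in A$, let $d_a$ be the distance from $a$ to $(A\setminus\{a\})\cup\partial Q^*$, and put $v_A=\prod_{a\in A}Cd_a^{-1/8}$. For large $C$ we claim that
\begin{equation}\label{coef}
|\av{\sigma_A}^\zeta|\le v_A,\qquad|\av{\sigma_AU_Q}^\zeta|\lesssim(|A|+1)\,\Theta(s)\,v_A .
\end{equation}
The first bound follows from Proposition~\ref{odd}, by conditioning outside the disjoint boxes $\Lambda_{d_a/3}(a)$.

For the second, fix $x\in Q$ and put $r=\min(d(x,A),s)/100$. If $r\ge r_0$, replace $u_x$ by $u_x^r$. In either case we have an even function $\varphi$, bounded by $\tau(r)$ and supported in a box $\Lambda$ around $x$ of radius $\max(r,r_0)$. Bound trivially the spins with $d_a\le1000r_0$. For each other $a$, the box $\Lambda$ cannot meet both $\partial\Lambda_{d_a/3}(a)$ and $\partial\Lambda_{d_a/6}(a)$. Choose one of these two boxes whose boundary it misses, and condition outside the chosen boxes. Each box disjoint from $\Lambda$ contributes $O(d_a^{-1/8})$.

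At most one box contains $\Lambda$. Let $a$ be its center, and let $t=|x-a|$. If $t\le10r_0$, then $\sigma_a\varphi$ is odd with bounded support and contributes $O(\tau(r)d_a^{-1/8})$. Otherwise first average $\sigma_a$ over $\Lambda_{t/2}(a)$, which gives a factor $O(t^{-1/8})$. The product with $\varphi$ is odd and supported in $\Lambda_{2t}(a)$, so it gains a further factor $O((t/d_a)^{1/8})$. In all cases $|\av{\sigma_Au_x}^\zeta|\lesssim\tau(r)v_A$. Summing over $x$ proves Eq.~\eqref{coef}.

Put $\eta=s^{7/4}/b^2=(s/\ell)^{7/4}$. As in Lemma~8.3 of Ref.~\cite{CSZ},
\begin{equation}\label{chaos}
\sum_{|A|=k}v_A^2\le(C\eta)^k .
\end{equation}
To see this, label the $k$ points and specify for each its nearest neighbor, which may be the boundary. There are at most $k^k\le e^kk!$ choices. Summing over a leaf of the resulting graph costs $O(\eta)$. A cycle of length $j$ costs $(C\eta)^j$, because the matrix $|a-a'|^{-1/4}\mathbf 1_{a\ne a'}$ has Hilbert--Schmidt norm $O(\eta)$. Dividing by $k!$ gives Eq.~\eqref{chaos}.

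Under the uniform measure and for $p\ge2$, hypercontractivity~\cite{OD} states that $\|\sum f_Ay_A\|_p^2\le\sum(p-1)^{|A|}f_A^2$. If $p\eta$ is below a small absolute constant, it gives $\|\mathcal N\|_p\lesssim\Theta(s)$ and $\|Z-1\|_p^2\lesssim p\eta$ in that measure. So in the true measure,
\[
\|W_Q\mathbf 1_{Z\ge1/2}\|_p\lesssim\Theta(s),\qquad\mu(Z<\tfrac12)\le(Cp\eta)^{p/2},
\]
with constants independent of $p$.

Let $\mathcal W_p(s)$ be the largest value of $\|W_Q\|_p$ over cells of side $s$. The $\sigma$-field of a subcell contains $\mathcal G_Q$, so $\mathcal W_{2p}(s)\le4\mathcal W_{2p}(s/2)$. H\"older's inequality on $\{Z<\frac12\}$ now gives
\[
\mathcal W_p(s)\le C\Theta(s)+4(Cp\eta)^{1/4}\mathcal W_{2p}(s/2)\le C\Theta(s)+\tfrac12\mathcal W_{2p}(s/2).
\]
Doubling $p$ and halving $s$ multiplies $p\eta$ by $2^{-3/4}$. So if $c_1$ is small, we can start at $p=2$ and iterate down to $s=b$. There we replace each $u_x$ by $u_x^r$, with $r=d(x,b\Z^2)$, whenever $r\ge r_0$. This leaves $W_Q$ unchanged and gives $\mathcal W_\infty(b)\lesssim\Theta(b)$.
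\end{proof}

We turn to majority rule. The cells are now the blocks, and $Q^*$ is the union of $Q$ and its eight neighbors. Let $\mathcal G_Q$ be generated by $Y$ and the spins outside $Q^*$. Again $W_Q$ is even and supported within $O(b)$ of $Q$.

\begin{lemma}\label{majprobe}
The majority spin of a block is a probe at scale $b$.
\end{lemma}

\begin{proof}
Call this spin $h$, and take its block to contain the origin. By Proposition~\ref{odd} it suffices to show that $\av h^+_{\Lambda_{2b}}\gtrsim1$. Use the wired measure in $\Lambda_{2b}$, counting bonds outside as open. Put $a=\delta b$, with $\delta$ small and fixed. Let $\mathcal E$ be the event that $\Lambda_{2a}(p)\setminus\Lambda_a(p)$ contains an open circuit for every $p\in a\Z^2$. By FKG and RSW, its probability is bounded below in terms of $\delta$. On $\mathcal E$, all these circuits belong to the boundary cluster, and every other cluster has diameter $O(a)$.

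Work conditionally on $\mathcal E$. By FKG, a site belongs to the boundary cluster with probability $\gtrsim a^{-1/8}$. For two sites of the block, put $t=\min(|x-y|,a)/3$. Both are connected to distance $t$ with probability $O(t^{-1/4})$. Indeed, by FKG, dropping the boundedly many circuit conditions near $x$ and $y$ costs a bounded factor, and (F1) then applies. None of these constants depends on $\delta$.

Write the block magnetization as $n+M_0$, where $n$ counts the sites of the block in the boundary cluster. The estimates above give
\[
\E n\gtrsim b^2a^{-1/8},\qquad\E n^2\lesssim b^4a^{-1/4},\qquad\E M_0^2\lesssim b^2a^{7/4}=\delta^2b^4a^{-1/4}.
\]
For small $\delta$, the Paley--Zygmund and Markov inequalities show that $|M_0|<n$ with probability bounded below. Given the FK configuration, $M_0$ is symmetric, so the mean of $h$ is at least the probability that $|M_0|<n$. The contribution from outside $\mathcal E$ is nonnegative for the same reason.
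\end{proof}

\begin{lemma}\label{maj}
If $\|u^r\|_\infty\lesssim1/r$, then $\|W_Q\|_2\lesssim b$. If $\|u^r\|_\infty\lesssim r^{-3/2}$, then $\|W_Q\|_2\lesssim b^{17/24}$.
\end{lemma}

\begin{proof}
We first show that, under any boundary condition, the magnetization $M$ of a square of side $n$ satisfies
\begin{equation}\label{anti}
\max_k\Pr(M=k)\lesssim n^{-15/8}.
\end{equation}
The argument follows Ref.~\cite{CGN2}. Consider a box $\Lambda_{2\rho}$ with any boundary condition. Its magnetization has variance $\gtrsim\rho^{15/4}$, by FKG and Lemma~\ref{mix}. It has $L^4$ norm $\lesssim\rho^{15/8}$. To see this, split the box into squares comparable to their distance from the boundary, and apply Lemma~\ref{mix} and (F3) to each. So its characteristic function is bounded away from $1$ in modulus when $|t|\rho^{15/8}$ is of the order of a small constant $t_0$. For $Cn^{-15/8}\le|t|\le t_0$, choose such a $\rho$ and condition outside $\asymp(n/\rho)^2$ disjoint boxes. This gives $|\E e^{itM}|\le\exp(-c_0n^2|t|^{16/15})$. Esseen's inequality~\cite{Esseen} bounds the left side of Eq.~\eqref{anti} by a constant times $\int_{-t_0}^{t_0}|\E e^{itM}|\,dt$, which proves it.

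Let $a\in\{1,\frac32\}$ be the assumed decay exponent. Put $\varphi^{(r_0)}=u-u^{r_0}$, and $\varphi^{(r)}=u^{r/2}-u^r$ for dyadic $r_0<r\le b/4$. Then
\[
U_Q=\sum_r\Phi_r+O(b^{2-a}),\qquad\Phi_r=\sum_{x\in Q\cap\Omega}\varphi_x^{(r)} .
\]
Each $\varphi_x^{(r)}$ is $O(r^{-a})$, is supported in $\Lambda_r(x)$, and has mean zero given the spins outside the interior of that box. A product of four of them has mean zero unless each center is within $2r$ of another. So $\|\Phi_r\|_4\lesssim br^{1-a}$.

Resample the interior $\Lambda$ of $\Lambda_r(x)$. The spin of a block $Q'$ can change only if the magnetization of $Q'\setminus\Lambda$ is no larger in absolute value than that of $Q'\cap\Lambda$, before or after resampling. The latter has $L^1$ norm $O(r^{15/8})$. Applying Eq.~\eqref{anti} in a square of side $\asymp b$ inside $Q'\setminus\Lambda$, we find that $Y$ changes with probability $O((r/b)^{15/8})$.

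A bounded $\mathcal G_Q$-measurable function, evaluated after resampling, is uncorrelated with $\varphi^{(r)}_x$. It differs from its original value only if $Y$ changes. Hence
\[
\|\E[\Phi_r\mid\mathcal G_Q]\|_1\lesssim b^2r^{-a}(r/b)^{15/8}=br^{1-a}(r/b)^{7/8}.
\]
The interpolation $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ gives $\|\E[\Phi_r\mid\mathcal G_Q]\|_2\lesssim br^{1-a}(r/b)^{7/24}$. Summing over dyadic $r$ proves both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Both rules have probes at scale $\ell$. Take $s=b$ for majority rule. For decimation take the largest $s=2^kb\le c_1\ell$. The odd case is Lemma~\ref{reduce}(i). For even $u$, Proposition~\ref{inner} gives $\|u^r\|_\infty\lesssim1/r$, and so $\Theta(s)\lesssim s$. By Lemmas~\ref{dec} and \ref{maj}, Lemma~\ref{reduce}(ii) applies with $\kappa=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
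If $c(u)=0$, Proposition~\ref{inner} gives $\|u^r\|_\infty\lesssim r^{-2+\delta}$, and so $\Theta(s)\lesssim s^\delta$. Lemma~\ref{reduce}(ii) applies with $\kappa\asymp b^{-7/24}$ for majority rule and $\kappa\asymp\ell^{-1+\delta}$ for decimation. This proves the upper bounds. The largest eigenvalue is given by Theorem~\ref{T1}. The upper bound on the second follows from the min--max principle, applied to the hyperplane $c=0$.

For the lower bound, note that $-2u_*$ is the change in Boltzmann weight when $\sigma_0$ is flipped. Therefore
\begin{equation}\label{ward}
\Cov(u_*,\sigma_A)=\mathbf 1_{0\in A}\av{\sigma_A}\quad\text{for every finite }A .
\end{equation}
In particular $c(u_*)=0$. After centering, $u_*^r=0$ for $r\ge1$, so $\Theta$ is bounded and $g_Y(u_*)\lesssim\ell^{-2}$.

Take $h$ from Eq.~\eqref{hdec}, and put $f_i=hh_{z_i}$ with $z_1,z_2\in b\Z^2$. Choose $|z_1|/\ell$ and $|z_2|/|z_1|$ to be of the order of large constants. By (F2) and Lemma~\ref{probe},
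\[
\av{f_i}\asymp(\ell/|z_i|)^{1/4},\qquad c(f_i)\asymp|z_i|\av{f_i}.
\]
So $f=f_1-f_2\,c(f_1)/c(f_2)$ has $c(f)=0$, $\|f\|_2\lesssim1$ and $\av f\gtrsim1$. Let $F$ be the sum of those translates of $f$ by $s\Z^2$ whose support lies in $\Omega$. For $L\ge C\ell$ there are $\asymp(L/\ell)^2$ of them.

Write $U_*,U_{\rm T}$ for the sums of $u_*,u_{\rm T}$ over $\Omega$. By Eqs.~\eqref{var} and \eqref{ward}, $\Var F\lesssim(L/\ell)^2$ and $\Cov(U_*,F)=2\av F\gtrsim(L/\ell)^2$. Since $F$ is a function of $Y$, we may replace $U_{\rm T}$ by its sum $\sum W_Q$ in $\Cov(U_{\rm T},F)$. Proposition~\ref{ope}, with $c(f)=0$, then gives $|\Cov(U_{\rm T},F)|\lesssim L^2/\ell$. For a small constant $c_0$ and $|t|\le c_0/\ell$, Cauchy--Schwarz yields
\[
g_Y(u_*+tu_{\rm T})\ge\frac{\Cov(U_*+tU_{\rm T},F)^2}{L^2\Var F}\gtrsim\ell^{-2}.
\]
For $|t|>c_0/\ell$ we use the triangle inequality instead. By Theorem~\ref{T1},
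\[
g_Y(u_*+tu_{\rm T})^{1/2}\ge|t|\,g_Y(u_{\rm T})^{1/2}-O(1/\ell)\gtrsim|t|
\]
once $L/\ell$ is large. Thus $g_Y\gtrsim\ell^{-2}$ on the unit circle of the plane spanned by $u_*$ and $u_{\rm T}$. The min--max principle completes the proof.
\end{proof}

To summarize, the two rules act on the relevant directions of the critical planar Ising model through a single length. Each octave between $\ell$ and $L$ carries the same amount of thermal information, and up to a bounded error those octaves are kept and the ones below $\ell$ are lost (Eq.~\eqref{law}). What is kept can be read off from one quadratic statistic of the coarse spins, the sum $\sum F_Q$ of Lemma~\ref{reduce}. The even directions without thermal charge contract. The length $\ell$ is the block size for majority rule, but it is much larger for decimation, although both rules record one bit per block.

Some restrictions should be kept in mind. We computed the metric at the critical nearest-neighbor model, for a perturbation of a finite region of an infinite system. We did not treat periodic boxes or base points away from criticality. For odd couplings with $m(u)=0$ we obtained only $g_Y(u)=o(\chi_L)$. We do not expect the exponent $7/12$ for majority rule to be sharp, and for decimation we determined only the first two even eigenvalues.

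The lower eigenvalues should involve redundant couplings such as $u_*$ as well as the scaling dimensions of the conformal field theory, and it would be interesting to find the whole sequence. In dimension $d$, the balance that gave $8/7$ suggests that decimation has resolution length $b^{d/(2-\eta)}$, with $\eta$ the anomalous dimension of the spin. For the three-dimensional Ising model this is about $b^{1.53}$. We have no proof of this, but it could be tested with the Monte Carlo methods of Ref.~\cite{MCTS}.

\begin{thebibliography}{99}
\bibitem{MCTS} B. B. Machta, R. Chachra, M. K. Transtrum and J. P. Sethna, Science {\bf342}, 604 (2013).
\bibitem{RMS} A. Raju, B. B. Machta and J. P. Sethna, Phys. Rev. E {\bf98}, 052112 (2018); arXiv:1710.05787.
\bibitem{BO} C. B\'eny and T. J. Osborne, Phys. Rev. A {\bf92}, 022330 (2015).
\bibitem{GBKR} A. Gordon, A. Banerjee, M. Koch-Janusz and Z. Ringel, Phys. Rev. Lett. {\bf126}, 240601 (2021).
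\bibitem{GP} P. Galicza and G. Pete, \emph{Sparse reconstruction in spin systems II}, arXiv:2406.09232, Theorem 1.7.
\bibitem{GHP} R. Gheissari, C. Hongler and S. C. Park, Commun. Math. Phys. {\bf367}, 771 (2019).
\bibitem{DM} H. Duminil-Copin and I. Manolescu, Forum Math. Pi {\bf10}, e23 (2022).
\bibitem{GK} C. Garban and A. Kupiainen, \emph{Energy field of critical Ising model and examples of singular fields in QFT}, arXiv:2502.02554.
\bibitem{NJ} A. Nahum and J. L. Jacobsen, \emph{Bayesian critical points in classical lattice models}, arXiv:2504.01264.
\bibitem{CSZ} F. Caravenna, R. Sun and N. Zygouras, J. Eur. Math. Soc. {\bf19}, 1 (2017).
\bibitem{BS} A. Bowditch and R. Sun, \emph{The two-dimensional continuum random field Ising model}, arXiv:2008.12158.
\bibitem{DHN} H. Duminil-Copin, C. Hongler and P. Nolin, Commun. Pure Appl. Math. {\bf64}, 1165 (2011).
\bibitem{CHI} T. T. Wu, Phys. Rev. {\bf149}, 380 (1966); D. Chelkak, C. Hongler and K. Izyurov, Ann. Math. {\bf181}, 1087 (2015).
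\bibitem{Hecht} R. Hecht, Phys. Rev. {\bf158}, 557 (1967).
\bibitem{HS} C. Hongler and S. Smirnov, Acta Math. {\bf211}, 191 (2013).
\bibitem{Ginibre} J. Ginibre, Commun. Math. Phys. {\bf16}, 310 (1970); C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, \emph{ibid.} {\bf22}, 89 (1971).
\bibitem{Newman} C. M. Newman, Z. Wahrsch. Verw. Gebiete {\bf33}, 75 (1975).
\bibitem{Kesten} H. Kesten, Probab. Theory Relat. Fields {\bf73}, 369 (1986).
\bibitem{CGN1} F. Camia, C. Garban and C. M. Newman, Ann. Probab. {\bf43}, 528 (2015).
\bibitem{HG} C. A. Hurst and H. S. Green, J. Chem. Phys. {\bf33}, 1059 (1960); S. Samuel, J. Math. Phys. {\bf21}, 2806 (1980).
\bibitem{KC} L. P. Kadanoff and H. Ceva, Phys. Rev. B {\bf3}, 3918 (1971).
\bibitem{CCK} D. Chelkak, D. Cimasoni and A. Kassel, Ann. Inst. Henri Poincar\'e D {\bf4}, 309 (2017); arXiv:1507.08242.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions} (Cambridge University Press, 2014), Ch.~9.
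\bibitem{CGN2} F. Camia, C. Garban and C. M. Newman, Ann. Inst. Henri Poincar\'e Probab. Stat. {\bf52}, 146 (2016).
\bibitem{Esseen} C. G. Esseen, Z. Wahrsch. Verw. Gebiete {\bf5}, 210 (1966).
\end{thebibliography}

\end{document}
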